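# Diversity Collapse in Representative and Diverse Sample Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are scarce, semi-supervised learning (SSL) depends on which samples are labelled. A natural rule matches the data in maximum mean discrepancy (MMD) and adds a similarity penalty to spread the selection out. Shao et al. formalize this rule as $\alpha$-MMD, using a Gaussian kernel of median bandwidth and $\alpha=1-1/\sqrt m$ for $m$ labels. We prove that, for regular data in any fixed dimension $d$, the penalty has the opposite effect. Every global or local minimizer separates into phases, labelling everything in some regions and nothing in others. The mean distance to a labelled point has exact order $\log\log m/\log m$, against $m^{-1/d}$ for random sampling. Finding most of $K$ balanced classes takes $\exp(\Theta(K^{1/d}\log K))$ labels instead of $O(K)$. The greedy algorithm proposed for the criterion also converges only polylogarithmically in Wasserstein distance. Finally, we give tunings under which the same algorithm covers arbitrarily rare regions, including one that attains the optimal trade-off between coverage and representativeness.

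## 1 Introduction

An SSL method can propagate a label through a cluster only if some member of the cluster has been labelled. Sample selection therefore has two aims. The labelled set should be *representative*, so that it is distributed like the data. It should also be *diverse*, so that no part of the data is far from it.

Shao et al. [1] combine these aims in Representative and Diverse Sample Selection (RDSS). Their criterion, $\alpha$-MMD, adds the average similarity of the selected points to the squared MMD. They optimize it by Generalized Kernel Herding without Replacement (GKHR), and choose $\alpha$ so that their MMD bound keeps its order. This analysis limits the cost of the penalty, measured in MMD. It leaves open whether the penalty produces diversity, and whether the selection improves on random labelling.

We show that with a fixed bandwidth the answer to both questions is no, by an exponential margin. The criterion asks a probability measure to approximate a measure of mass $\alpha<1$. For an analytic kernel, the resulting residual cannot be flat on any open set. Its gradient pushes the selected points together until they have used up the available data in a few regions.

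Our contributions are the following.

- **Phase separation.** On a dense pool, every selection that no single swap improves is all-or-nothing on most cells of a grid. The grid has only $O(\log\frac1{1-\alpha})$ cells per side, however large the budget (Theorem 4.1).
- **Sharp rates.** For the Gaussian kernel, we determine the order of the resulting error and the exponent of the label complexity (Theorem 5.2 and Corollary 5.3).
- **A lower bound for the algorithm.** GKHR with the recommended parameters has Wasserstein error $(\log m)^{-\Theta(1)}$ on every regular pool (Theorem 5.4).
- **A repair.** A shrinking bandwidth gives coverage regardless of class imbalance. A partition kernel with $1-\alpha\asymp m^{-1/(d+1)}$ is minimax optimal for the two aims together (Theorems 6.1 and 6.2).

## 2 Related Work

**Sample selection.** Label-free criteria include covering [2, 3] and transport distances [4]. Hajal, Besançon and Malick [5] optimize a Sinkhorn divergence by swaps. They also show, on a three-point example, that the biased Sinkhorn cost can select the wrong points. The failure studied here occurs on every regular pool and for arbitrarily small bias.

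**Kernel herding.** Herding [6] is a Frank–Wolfe method [7], and its standard guarantees, like those of [1], are upper bounds in MMD [8]. Our lower bounds are compatible with them, because Gaussian MMD barely detects fine structure. Our analysis of GKHR adapts the last-iterate argument of Shamir and Zhang [9] to a shrinking candidate set. The passage from moments to Wasserstein distance follows Kong and Valiant [10].

**Concentration of minimizers.** Analyticity forces discrete solutions in channel capacity problems [11] and in nonparametric maximum likelihood, where Polyanskiy and Wu [12] bound the number of atoms logarithmically. Local minimizers of interaction energies with mild repulsion have low-dimensional support [13], and minimizers under a density cap can be indicator functions [14]. Gaussian RKHSs are also known to contain no nonzero constants [15]. These are the closest precedents for our mechanism. We obtain a quantitative form for finite pools and all swap-stable selections, with the sharp scale in every dimension.

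## 3 Problem Setup

The pool consists of points $x_1,\dots,x_n\in\mathcal X=[0,1]^d$, possibly repeated, with empirical measure $P_n$. A selection $S$ consists of $m<n$ distinct indices and has empirical measure $\nu$. Write $\varepsilon=1-\alpha\in(0,1]$.

Let $k$ be a kernel with $k(x,x)=1$, feature map $\phi$ and RKHS norm $\|\cdot\|$. Put
$$\mu=\int\phi\,dP_n,\qquad g=\int\phi\,d(\nu-\alpha P_n).$$
We call the function $g$ the *witness*. The criterion of [1] is
$$\operatorname{MMD}_{k,\alpha}^2(S)=\|g\|^2=\alpha\operatorname{MMD}_k^2(\nu,P_n)+\frac{\varepsilon}{m^2}\sum_{i,j\in S}k(x_i,x_j)+\text{const}.$$

We study two kinds of selection.

**Swap-stable selections.** Replacing $i\in S$ by $j\notin S$ adds $(\phi(x_j)-\phi(x_i))/m$ to $g$. Hence no swap lowers the criterion exactly when
$$g(x_j)\ge g(x_i)-\frac{1-k(x_i,x_j)}m\qquad\text{for all }i\in S,\ j\notin S.\tag{1}$$
We then call $S$ *swap-stable*. Every global minimizer is swap-stable.

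**GKHR.** After choosing $z_1,\dots,z_p$, this algorithm takes an unselected pool point that minimizes
$$f_p(x)=\sum_{i\le p}k(z_i,x)-\alpha p\,\mu(x).$$
Ties may be broken arbitrarily.

We measure diversity by $\operatorname{dist}(x,S)$, the distance to the nearest selected point, and by the covering radius $\operatorname{rad}(S)=\max_i\operatorname{dist}(x_i,S)$. We measure representativeness by the Wasserstein distance $W_1(\nu,P_n)$. This is the largest core-set loss over all $1$-Lipschitz loss functions.

**Assumption 3.1.** The kernel is nonnegative and $k(x,y)=\int e^{i\omega\cdot(x-y)}\Lambda(d\omega)$. Here $\Lambda$ is a symmetric probability measure with density at least $c_0>0$ on $[-1,1]^d$, and $\int e^{a|\omega|}d\Lambda<\infty$ for some $a>0$.

The kernel has *Gaussian type* if moreover $\int e^{a|\omega|^2}d\Lambda<\infty$ for some $a>0$. The Gaussian kernel $\exp(-|x-y|^2/\sigma^2)$ has this type, as do finite mixtures of such kernels. Inverse multiquadric and rational quadratic kernels satisfy Assumption 3.1. Define
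$$N(\varepsilon)=\begin{cases}\log(1/\varepsilon)/\log\log(1/\varepsilon)&\text{for Gaussian type},\\ \log(1/\varepsilon)&\text{otherwise}.\end{cases}$$

Constants may depend on $d$, the kernel and the fixed parameters in each statement. They never depend on $m$, $n$ or $\varepsilon$. They are uniform over Gaussian bandwidths in a compact subset of $(0,\infty)$.

## 4 Phase Separation of the Selected Samples

The *$q$-grid* divides $\mathcal X$ into $q^d$ closed cells of side $1/q$. When a partition is needed, boundary points are assigned arbitrarily. A cell is *full* if all its pool points are selected, *empty* if none is, and *mixed* otherwise. The pool is *$h$-dense* if it meets every axis-parallel cube of side $h$ in $\mathcal X$.

**Theorem 4.1 (Phase separation).** Suppose Assumption 3.1 holds, and let $\theta\in(0,1)$. There are $A,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and the pool is $h$-dense with
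$$h\le e^{-AN(\varepsilon)}\min\{1,m\varepsilon^2\},$$
then there is an integer $q\le AN(\varepsilon)$ such that every swap-stable selection has at most $\theta q^d$ mixed cells in the $q$-grid.

For the Gaussian kernel and $\alpha=1-1/\sqrt m$, the condition reads $h\le m^{-O(1/\log\log m)}$. An i.i.d. pool from a density bounded below satisfies it with high probability, whatever the ratio $m/n$. Choosing $\alpha$ closer to $1$ gives little protection: for any polynomially small $\varepsilon$, the condition holds for a polynomially large pool.

**Remark 1.** Concentration also occurs when the $m$ points move freely in $\mathcal X$. The gradient of the criterion with respect to a point $z$ is $2\nabla g(z)/m$. By Lemma B.3, the interior points of any stationary configuration avoid all but a $\theta$ fraction of the cells of a grid with $O(N(\varepsilon))$ cells per side.

## 5 Theoretical Analysis of RDSS

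**Assumption 5.1.** For fixed $b,\kappa>0$, there is a probability measure $P$ on $\mathcal X$ with density in $[b,1/b]$ such that
$$W_1(P_n,P)\le m^{-\kappa},\qquad n\ge2m,\qquad m^{-1/2}\le\varepsilon\le m^{-\kappa}.$$

An i.i.d. pool has $\mathbb EW_1(P_n,P)=O(n^{-1/(d+2)})$ [16]. It therefore satisfies the first condition with $\kappa=1/(d+3)$ and probability tending to one. Under Assumption 5.1, the median pairwise distance lies between positive constants for large $m$. The results below thus cover the bandwidth and the value of $\alpha$ used in [1].

### 5.1 Sharp Rates and Label Complexity

Write $r_m=\log\log m/\log m$.

**Theorem 5.2.** Suppose Assumption 5.1 holds and the kernel has Gaussian type. Fix $\theta\in(0,1)$. For all large $m$, every swap-stable selection satisfies
$$P\{x:\operatorname{dist}(x,S)\ge c_\theta r_m\}\ge1-\frac mn-\theta\tag{2}$$
and
$$c\,r_m\le\frac1n\sum_{i=1}^n\operatorname{dist}(x_i,S)\le W_1(\nu,P_n)\le C\,r_m.\tag{3}$$

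For $m$ i.i.d. labelled points, the mean distance has order $m^{-1/d}$. In this sense, $m$ labels that minimize $\alpha$-MMD are worth $\Theta((\log m/\log\log m)^d)$ random labels.

**Corollary 5.3.** In the setting of Theorem 5.2, let $m/n\le1/5$. Let the classes be the $K$ cells of a grid, with $K$ large.

1. If $m\le\exp(cK^{1/d}\log K)$, the classes with no labelled point have total $P$-mass at least $3/4$.
2. If $m\ge\exp(CK^{1/d}\log K)$, they have total mass at most $1/100$.

For i.i.d. labelled points, the expected mass of these classes is at most $e^{-bm/K}$. If each class carries an independent fair binary label, then in the first case every learner has expected error at least $3/8$, even one that is told the partition.

**Remark 2.** The following example isolates the diversity term as the cause. Put $n/K$ pool points at the centre of each of $K$ grid cells, so that the classes are balanced and separated. Let $m\le n/5$ be a multiple of $K$ and at most a fixed power of $K$. At $\alpha=1$, the minimizers have $\nu=P_n$, so they are perfectly stratified. At $\alpha=1-1/\sqrt m$, Assumption 5.1 holds with $P$ uniform. For large $K$, every minimizer then misses at least three quarters of the classes.

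### 5.2 Finite-Sample Lower Bound for GKHR

GKHR need not return a swap-stable selection, so it requires a separate argument.

**Theorem 5.4.** Under Assumptions 3.1 and 5.1, for all large $m$ the output of GKHR satisfies
$$c(\log m)^{-4d-11}\le W_1(\nu,P_n)\le C\,r_m.$$
For a Gaussian kernel with any bandwidth $\sigma\le1$, possibly depending on $m$,
$$W_1(\nu,P_n)+m^{-\kappa}\ge c\,\sigma^d(\sigma^{-2}+\log m)^{-4d-11},\tag{4}$$
where $c$ does not depend on $\sigma$.

On the $q$-grid,
$$W_1(\nu,P_n)\le\frac{\sqrt d}q+\sqrt d\sum_Q(\nu(Q)-P_n(Q))_+.\tag{5}$$
Taking $q=\lceil2\sqrt d/W_1\rceil$ shows that, with a fixed kernel, GKHR misstates the share of some cube by at least $(\log m)^{-O(1)}$. Random sampling has error $O(m^{-1/2})$ uniformly over cubes.

## 6 Choice of Kernel and Hyperparameter Tuning

**Choice of bandwidth.** In the setting of (4), a polynomial rate requires a bandwidth that shrinks polynomially with the budget. With such a bandwidth, the penalty can guarantee coverage.

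**Theorem 6.1.** Let the pool be arbitrary, with $n\ge2m\ge4$. Use a Gaussian kernel with
$$\sigma^2\log(2d/\varepsilon)\le1,\qquad m\varepsilon^2\sigma^d>2^{d+4}.$$
Then GKHR and every swap-stable selection satisfy $\operatorname{rad}(S)\le\sigma\sqrt{\log m}$. If also $\|\mu\|^2\le B\sigma^d$, then
$$W_1(\nu,P_n)\le C_d\big(\sigma+(1+\sqrt B)\varepsilon\big).$$

For an i.i.d. pool with density bounded above, $\mathbb E\|\mu\|^2=O(\sigma^d+1/n)=O(\sigma^d)$. No lower bound on the density is needed. Taking $\sigma\asymp\varepsilon\asymp m^{-1/(d+2)}$ makes both errors $O(m^{-1/(d+2)}\sqrt{\log m})$.

**Tuning the trade-off.** A partition kernel attains the best possible exponent.

**Theorem 6.2.** Let $m$ be large, $q=\lfloor m^{1/(d+1)}\rfloor$ and $\varepsilon=2q^d/m$. Let $k(x,y)$ be the indicator that $x$ and $y$ lie in the same cell of the $q$-grid. On every pool, GKHR satisfies
$$\max\{\operatorname{rad}(S),W_1(\nu,P_n)\}\le C_d\,m^{-1/(d+1)}.$$
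There is a pool on which this maximum is at least $c_d\,m^{-1/(d+1)}$ for every selection of size $m$.

## 7 Conclusion

With a fixed analytic kernel, a similarity penalty concentrates the minimizers that it is meant to spread. For the Gaussian kernel, it limits their resolution to order $\log\log m/\log m$ even though their MMD is small. Narrowing the kernel as the budget grows restores both coverage and representativeness.

## References

[1] Q. Shao, J. Kang, Q. Chen, Z. Li, H. Xu, Y. Cao, J. Liang, and J. Wu. Enhancing semi-supervised learning via representative and diverse sample selection. *NeurIPS*, 2024.

[2] O. Sener and S. Savarese. Active learning for convolutional neural networks: A core-set approach. *ICLR*, 2018.

[3] W. Bae, J. Noh, and D. J. Sutherland. Generalized coverage for more robust low-budget active learning. arXiv:2407.12212, 2024.

[4] R. Mahmood, S. Fidler, and M. T. Law. Low-budget active learning via Wasserstein distance: An integer programming approach. *ICLR*, 2022.

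[5] R. Hajal, M. Besançon, and J. Malick. Low-budget active learning through entropic optimal transport. arXiv:2610.01199, 2026.

[6] Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. *UAI*, 2010.

[7] F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.

[8] L. Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. arXiv:2101.07564, 2021.

[9] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

[10] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

[11] J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control*, 1971.

[12] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv preprint, 2020.

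[13] D. Balagué, J. A. Carrillo, T. Laurent, and G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.*, 2013.

[14] R. L. Frank and E. H. Lieb. A "liquid-solid" phase transition in a simple model for swarming, based on the "no flat-spots" theorem for subharmonic functions. *Indiana Univ. Math. J.*, 2018.

[15] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.

[16] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.

[17] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.

[18] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 1993.

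[19] J. Apraiz, L. Escauriaza, G. Wang, and C. Zhang. Observability inequalities and measurable sets. *J. Eur. Math. Soc.*, 2014.

## Appendix A. Algorithms

Write $\bar g=\int g\,dP_n=\langle g,\mu\rangle$ and $\rho=m/n$. Let $U$ be the empirical measure of the unselected points. Then
$$P_n=\rho\nu+(1-\rho)U,\qquad\int g\,d\nu=\|g\|^2+\alpha\bar g.\tag{6}$$

**Lemma A.1.** Let $k\ge0$ and $n\ge2m\ge4$. Let $S$ be swap-stable or the output of GKHR.

1. $\|g\|\le2\varepsilon\|\mu\|+\sqrt{2/m}$. Hence $\operatorname{MMD}_k(\nu,P_n)\le3\varepsilon\|\mu\|+\sqrt{2/m}$.
2. If some pool point $x$ has $k(x,x_i)\le1/m$ for all $i\in S$, then $\|g\|^2\le4/m$.

*Proof.* Suppose first that $S$ is swap-stable. Averaging (1) gives $\int g\,d\nu\le\bar g+1/m$. By (6), $\|g\|^2\le\varepsilon\|\mu\|\|g\|+1/m$, which implies the first claim.

For the second claim, put $\gamma=\max_{i\in S}g(x_i)$. The point $x$ is unselected and $g(x)\le1/m$. Thus (1) gives $\gamma\le2/m$, and it also gives $\int g\,dU\ge\gamma-1/m$. Therefore
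$$\|g\|^2=(1-\alpha\rho)\int g\,d\nu-\alpha(1-\rho)\int g\,dU\le\varepsilon\gamma+\frac1m\le\frac3m.$$

Now consider GKHR. Put $v_p=\phi(z_p)-\alpha\mu$, so that $\|v_p\|^2\le2$, $f_p=v_1+\dots+v_p$ and $f_m=mg$. Let $b_p=f_p(z_{p+1})$ and $\bar f_p=\langle f_p,\mu\rangle$. Then
$$\|f_{p+1}\|^2\le\|f_p\|^2+2(b_p-\alpha\bar f_p)+2.\tag{7}$$
The sum of $f_p$ over the first $p$ selected points is $\|f_p\|^2+\alpha p\bar f_p$. Since $b_p$ is the minimum over the remaining points, $(n-p)b_p\le(n-\alpha p)\bar f_p$. Rearranging in two ways,
$$b_p-\alpha\bar f_p\le\frac{\varepsilon n}{n-p}\bar f_p,\qquad b_p-\alpha\bar f_p\le\frac{\varepsilon n}{n-\alpha p}b_p.$$

The first bound and (7) give $\|f_{p+1}\|^2\le(\|f_p\|+2\varepsilon\|\mu\|)^2+2$. By induction, $\|f_p\|\le2\varepsilon\|\mu\|p+\sqrt{2p}$, which proves the first claim.

In the setting of the second claim, $b_p\le f_p(x)\le1$ at every step. Since $\varepsilon n\le n-\alpha p$, the second bound and (7) give $\|f_m\|^2\le4m$. ∎

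**Lemma A.2.** For GKHR with $k\ge0$, every unselected pool point satisfies
$$g(x)\ge\alpha\bar g-\frac{2+\log m}m.$$

*Proof.* We follow the suffix-averaging technique of [9]. Run the algorithm for one further step, and put $a_p=-\langle f_p,v_{p+1}\rangle$. For $s\le p$, the point $z_{p+1}$ was still available after step $s$, so $-\langle f_s,v_{p+1}\rangle\le a_s$. Hence
$$\|f_{p+1}-f_s\|^2\le\|f_p-f_s\|^2-2(a_p-a_s)+2.$$
Let $A_s$ be the average of $a_s,\dots,a_m$. Summing over $p=s,\dots,m$ gives $A_s\le a_s+1$. It follows that
$$(m-s)A_{s+1}=(m-s+1)A_s-a_s\le(m-s)A_s+1.$$
Since $a_0=0$, we obtain $a_m=A_m\le1+\sum_{j=1}^m1/j\le2+\log m$. Finally, $a_m$ is the maximum of $m(\alpha\bar g-g(x))$ over unselected points. ∎

## Appendix B. Technical Lemmas

We use five known facts. Degrees are total degrees.

- **(F1) Markov's inequality.** On a cube of side $\ell$, a real or complex polynomial $p$ of degree at most $M$ satisfies $\sup|\partial_jp|\le2M^2\ell^{-1}\sup|p|$. Hence $|p|\ge\frac12\sup|p|$ on some subcube of side $\ell/(4dM^2)$.
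- **(F2) Remez inequality [17].** For a real polynomial of degree at most $M$ and measurable $E\subset\mathcal X$, we have $\sup_{\mathcal X}|p|\le(4d/\operatorname{vol}E)^M\sup_E|p|$.
- **(F3) Tubes [18].** For a nonzero real polynomial of degree at most $M$ and $r\le1/M$, the points of $\mathcal X$ within distance $r$ of its zero set have volume at most $C_dMr$.
- **(F4) Propagation of smallness (see [19]).** Suppose $|\partial^\beta f|\le H|\beta|!\,R^{|\beta|}$ on $\mathbb R^d$ for all $\beta$. If $E\subset\mathcal X$ has volume at least $\theta$, then $\sup_{\mathcal X}|f|\le CH^{1-\vartheta}(\sup_E|f|)^\vartheta$. Here $C$ and $\vartheta\in(0,1)$ depend only on $d,R,\theta$.
- **(F5) Jackson's theorem.** A $1$-Lipschitz function on $\mathcal X$ is uniformly within $C_d/D$ of a polynomial of degree at most $D$.

Assumption 3.1 holds throughout this appendix. Write $\hat\xi(\omega)=\int e^{-i\omega\cdot x}d\xi(x)$ and $\Omega=[-1,1]^d$.

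**Lemma B.1.** Let $\xi$ be a signed measure on $\mathcal X$ of total variation at most $2$. If $\sup_\Omega|\hat\xi|\ge s$, where $0<s\le1/e$, then for every $j$,
$$\int_\Omega\omega_j^2|\hat\xi|^2d\Lambda\ge c_d\,c_0\,s^2\log^{-2d-4}(1/s).$$

*Proof.* Let $Q$ be the Taylor polynomial of $\hat\xi$ at $0$ of degree $M=\lceil C_d\log(1/s)\rceil$. On $\Omega$,
$$|Q-\hat\xi|\le2d^{M+1}/(M+1)!\le s/8.\tag{8}$$
By (F1), $|Q|\ge7s/16$ on a subcube of side $r=1/(2dM^2)$. There $|\hat\xi|\ge s/4$. The Lebesgue integral of $\omega_j^2$ over this subcube is at least $r^{d+2}/12$. ∎

Apply the lemma to $\eta=\nu-\alpha P_n$, which has $\hat\eta(0)=\varepsilon$. Since $g(x)=\int e^{i\omega\cdot x}\hat\eta(\omega)\,d\Lambda$, for $\varepsilon\le1/e$ we obtain
$$-\int\partial_j^2g\,d\eta=\int\omega_j^2|\hat\eta|^2d\Lambda\ge c_d\,c_0\,\varepsilon^2\log^{-2d-4}(1/\varepsilon).\tag{9}$$
This inequality holds for every probability measure $\nu$ on $\mathcal X$. It is the source of the lower bounds in Sections 4 and 5.

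**Lemma B.2.** For small $\delta$, there is a real polynomial $p$ of degree at most $CN(\delta)$ such that
$$\sup_{\mathcal X}|\partial^\beta(g-p)|\le\delta\qquad(|\beta|\le3).$$
For a Gaussian kernel with $\sigma\le1$, degree $C_d(\sigma^{-2}+\log(1/\delta))$ suffices.

*Proof.* The function $g$ extends holomorphically to $|\operatorname{Im}z|<a$, where it is bounded by $2\int e^{a|\omega|}d\Lambda$. This region contains a product of Bernstein ellipses around $\mathcal X$, so the tensor Chebyshev coefficients of $g$ decay geometrically. Truncating the series and applying (F1) term by term gives degree $C\log(1/\delta)$.

For Gaussian type, use the Taylor polynomial of degree $M$ at $0$. For $|\beta|\le3$, its error is at most
$$\frac{2d^{(M+1)/2}}{(M-2)!}\int|\omega|^{M+1}d\Lambda\le(C/\sqrt M)^{M+1}.$$
This is at most $\delta$ for $M=\lceil C'N(\delta)\rceil$. For the Gaussian kernel one may take $C=C_d/\sigma$, which gives the last claim. ∎

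**Lemma B.3.** For every $\theta\in(0,1)$, there is $A_1$ such that the following holds for small $\varepsilon$ and every probability measure $\nu$ on $\mathcal X$. Put $N=N(\varepsilon)$, $q_0=\lceil A_1N\rceil$ and $t=\varepsilon^2e^{-A_1N}$. Then $\min_j|\partial_jg|>t$ throughout all but $\theta q_0^d$ cells of the $q_0$-grid.

*Proof.* Fix $j$ and write $L=\log(1/\varepsilon)$.

*Step 1: the derivative is not uniformly small.* By (9), $\sup_{\mathcal X}|\partial_j^2g|\ge\varepsilon^2L^{-C}$. Take $p$ from Lemma B.2 with $\delta=\varepsilon^3$, so its degree is $O(N)$. Applying (F1) to $\partial_jp$ and enlarging $C$ gives
$$\sup_{\mathcal X}|\partial_jp|\ge\varepsilon^2L^{-C},\qquad\sup_{\mathcal X}|\partial_jg|\ge\varepsilon^2L^{-C}.$$

*Step 2: it is small only on a small set.* Put $t_0=\varepsilon^2e^{-A_0N}$ and $E_j=\{x\in\mathcal X:|\partial_jg(x)|\le3t_0\}$. Suppose $\operatorname{vol}E_j>\theta/(2d)$.

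For Gaussian type, (F2) gives $\varepsilon^2L^{-C}\le e^{C'N}(3t_0+\varepsilon^3)$, with $C'$ independent of $A_0$. Here $\log L=o(N)$ and $N=o(L)$. The inequality therefore fails for $A_0=C'+2$ and small $\varepsilon$.

Otherwise $N=L$. The exponential moment of $\Lambda$ allows us to apply (F4) to $\partial_jg$, giving $\varepsilon^2L^{-C}\le C'(3t_0)^\vartheta$. This fails for $A_0=3/\vartheta$ and small $\varepsilon$.

In both cases, we can fix $A_0$ so that $\operatorname{vol}E_j\le\theta/(2d)$.

*Step 3: counting cells.* Take a new polynomial $p$ from Lemma B.2 with $\delta=t_0$. Its degree is still $O(N)$. If $|\partial_jp|>2t_0$ throughout a cell, then $|\partial_jg|>t_0$ there. Every other cell either lies in $E_j$ or meets the zero set of $(\partial_jp)^2-4t_0^2$.

This last polynomial is nonzero because $E_j\ne\mathcal X$. By (F3), the cells meeting its zero set have total volume at most $CN/q_0$. Choose $A_1\ge A_0$ so that this is at most $\theta/(2d)$, and sum over $j$. ∎

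**Lemma B.4.** If $\operatorname{MMD}_k(\nu,P_n)\le\delta$ and $\delta$ is small, then
$$W_1(\nu,P_n)\le C\,\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$

*Proof.* Put $\xi=\nu-P_n$ and $L=\log(1/\delta)$. Since $\int|\hat\xi|^2d\Lambda\le\delta^2$, Lemma B.1 forces $\sup_\Omega|\hat\xi|<\sqrt\delta$. By (8), the Taylor polynomial $Q$ of some degree $M\asymp L$ has $\sup_\Omega|Q|\le2\sqrt\delta$. By (F1),
$$\Big|\int x^\beta d\xi\Big|=|\partial^\beta Q(0)|\le2\sqrt\delta\,M^{2|\beta|}\qquad(|\beta|\le M).$$

Let $f$ be $1$-Lipschitz with $f(0)=0$. Approximate it by (F5) at degree $D=\lfloor L/(40\log L)\rfloor$. By (F1), the coefficient of $x^\beta$ in the approximant is at most $C(2D^2)^{|\beta|}$ in absolute value. Hence
$$\Big|\int f\,d\xi\Big|\le\frac CD+C(D+1)^d(2M^4)^D\sqrt\delta\le\frac CD+\delta^{1/4}.\qquad∎$$

## Appendix C. Proof of Theorems

**Proof of Theorem 4.1.** Apply Lemma B.3 with $\theta/2$, and consider a cell $Q$ on which $\min_j|\partial_jg|>t$. Each partial derivative has constant sign there. After reflecting coordinates, we may assume $\partial_jg<-t$ on $Q$ for all $j$.

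*Selection spreads over short distances.* We have $1-k(x,y)\le C_2|x-y|^2$, where $C_2=\frac12\int|\omega|^2d\Lambda$. Let $x,y\in Q$ be pool points with $y\ge x$ coordinatewise and $0<|y-x|<mt/C_2$. Then
$$g(y)-g(x)\le-t|y-x|<-\frac{1-k(x,y)}m.$$
By (1), if $x$ is selected, then so is $y$.

*Selection fills cells.* Put $\ell=\lceil4d/\theta\rceil$, $q=\ell q_0$ and $s=1/q$. Choose $A$ large enough that
$$q\le AN(\varepsilon),\qquad h\le s/2,\qquad13\sqrt d\,h<mt/C_2.$$
Divide $Q$ into $\ell^d$ subcells of side $s$. Suppose $R$ and $R'=R+2s\mathbf 1$ are subcells and $R$ contains a selected point $x$. Let $y$ be any pool point in $R'$. Each coordinate of $y-x$ lies in $[s,3s]$.

Set $J=\lfloor s/(2h)\rfloor$, $y_0=x$ and $y_J=y$. For $0<i<J$, choose a pool point
$$y_i\in x+\frac iJ(y-x)+[0,h]^d\subset Q.$$
Each coordinate of $(y-x)/J$ lies in $[2h,12h]$, so each coordinate of $y_{i+1}-y_i$ lies in $[h,13h]$. By the previous step, all the $y_i$ are selected. Thus $R'$ is full, and it contains a selected point.

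*Counting.* It follows that each maximal chain $R,\ R+2s\mathbf 1,\ R+4s\mathbf 1,\dots$ in $Q$ contains at most one mixed subcell. These chains partition the subcells, and there are at most $2d\ell^{d-1}$ of them. Including the exceptional cells of Lemma B.3, the fraction of mixed cells is at most $\theta/2+2d/\ell\le\theta$. ∎

**Proof of Theorem 5.2.** If a cube of side $h$ contains no pool point, testing with the distance to its complement gives $W_1(P_n,P)\ge cbh^{d+1}$. The pool is therefore $Cm^{-\kappa/(d+1)}$-dense. Also $m\varepsilon^2\ge1$ and $N(\varepsilon)\asymp1/r_m=o(\log m)$. For large $m$, Theorem 4.1 applies with $b\theta/3$ in place of $\theta$.

Put $r=b\theta/(6dq)\ge c_\theta r_m$. The mixed cells have $P$-mass at most $\theta/3$. So do the points within distance $r$ of a cell face.

Let $F$ be the union of the full cells, so that $P_n(F)\le m/n$. Test with $\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus F)/r\}$. The points of $F$ farther than $r$ from all faces have $P$-mass at most
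$$\frac mn+\frac{m^{-\kappa}}r\le\frac mn+\frac\theta3.$$
Every remaining point lies in an empty cell and is farther than $r$ from $S$. This proves (2).

Taking $\theta=1/4$ gives $\int\operatorname{dist}(x,S)\,dP\ge cr_m$. Replacing $P$ by $P_n$ changes this integral by at most $m^{-\kappa}$, which proves the first inequality in (3). The second holds because $\operatorname{dist}(\cdot,S)$ is $1$-Lipschitz and vanishes on $S$. For the third, Lemma A.1 gives $\operatorname{MMD}_k(\nu,P_n)\le5m^{-\kappa}$, and Lemma B.4 applies. ∎

**Proof of Corollary 5.3.** If $m\le\exp(cK^{1/d}\log K)$ with $c$ small, each class has diameter less than $c_{1/20}r_m$. A class containing a point counted in (2) then has no labelled point. This proves the first claim, since $1-1/5-1/20=3/4$.

Conversely, let $u$ be the mass of the classes with no labelled point. Integrating over the concentric cubes of half the side length gives
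$$\int\operatorname{dist}(x,S)\,dP\ge b^22^{-d-2}uK^{-1/d}.$$
By (3), $u\le C'K^{1/d}r_m$. This is at most $1/100$ when $m\ge\exp(CK^{1/d}\log K)$ with $C$ large. ∎

**Proof of Theorem 5.4.** The upper bound follows from Lemmas A.1 and B.4. For the lower bound, put
$$w=W_1(\nu,P_n)+m^{-\kappa},\qquad u=g-\alpha\bar g.$$

*The witness is nearly constant on the unselected points.* By (6), $\int u\,dP_n=\varepsilon\bar g$ and $\int u\,d\nu\ge0$. Hence $\int u\,dU\le2\varepsilon\|g\|$. Lemmas A.1 and A.2, together with $\varepsilon^2\ge1/m$, give
$$\int|u|\,dU\le2\varepsilon\|g\|+\frac{2(2+\log m)}m\le C\varepsilon^2\log m.\tag{10}$$
Also $W_1(U,P)\le w$, since $U-P_n=\frac\rho{1-\rho}(P_n-\nu)$ and $\rho\le1/2$.

*Passing to all of $\mathcal X$.* By Lemma B.2, choose a polynomial $p$ that approximates $u$, and its derivatives up to order three, within $m^{-2}$. Let $M\ge\log m$ bound its degree, and put $T=\sup_{\mathcal X}|p|$. By (F1), $\int|p|\,dP\ge cM^{-2d}T$, and $|p|$ is $CM^2T$-Lipschitz. Thus
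$$\int|p|\,dU\ge T(cM^{-2d}-CM^2w).$$
Either $w\ge c'M^{-2d-2}$, or (10) gives $T\le CM^{2d+1}\varepsilon^2$.

*Comparing with (9).* In the second case, (F1) bounds both the supremum and the Lipschitz constant of $\partial_1^2p$ by $CM^6T$. Since $\eta=(\nu-P_n)+\varepsilon P_n$ and $\varepsilon\le w$,
$$\Big|\int\partial_1^2g\,d\eta\Big|\le CM^6Tw+2m^{-2}\le C'M^{2d+7}\varepsilon^2w.$$
Together with (9), this shows that in either case
$$w\ge c\,c_0M^{-4d-11},$$
where $c$ depends only on $d$ and $b$.

For a fixed kernel, take $M=O(\log m)$, and note that $m^{-\kappa}$ is negligible. For a Gaussian kernel with $\sigma\le1$, take $c_0=c_d\sigma^d$ and $M=C_d(\sigma^{-2}+\log m)$. This gives (4). ∎

**Proof of Theorem 6.1.** Put $Z=(\pi\sigma^2)^{d/2}$, $D=[-1,2]^d$ and $f=Z^{-1}\int_D\phi(y)\,dy$. Then $\|f\|^2\le3^d/Z\le(2/\sigma)^d$. Gaussian tail bounds give
$$1-\varepsilon/2\le1-de^{-1/\sigma^2}\le f\le1\qquad\text{on }\mathcal X.$$
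Hence $\langle f,g\rangle\ge\varepsilon/2$, and
$$\|g\|^2\ge2^{-d-2}\varepsilon^2\sigma^d>4/m.$$
By Lemma A.1(2), every pool point has similarity greater than $1/m$ to some selected point. This is the covering bound.

For the Wasserstein bound, let $\xi=\nu-P_n$ and let $\gamma$ be the density of $\mathcal N(0,\sigma^2I/4)$. Then $\|\gamma*\xi\|_{L^2}^2=\operatorname{MMD}_k^2(\nu,P_n)/Z$. A $1$-Lipschitz function $\psi$ on $\mathcal X$ with $\psi(0)=0$ extends to a $C_d$-Lipschitz function supported in $D$. Comparing $\psi$ with $\gamma*\psi$ and using Cauchy–Schwarz gives
$$\Big|\int\psi\,d\xi\Big|\le C_d\sigma+C_d\sigma^{-d/2}\operatorname{MMD}_k(\nu,P_n).$$
Now apply Lemma A.1(1) and $(m\sigma^d)^{-1/2}\le\varepsilon$. ∎

**Proof of Theorem 6.2.** After $p$ steps, let $n_Q(p)$ count the selected points in cell $Q$. The score $f_p$ on that cell is
$$D_Q(p)=n_Q(p)-\alpha pP_n(Q),\qquad\text{and}\qquad\sum_QD_Q(p)=\varepsilon p.$$
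A score increases by at most $1$ when its cell is chosen, and does not increase otherwise.

Suppose a cell containing pool points is never chosen. Its score is always nonpositive, so every choice is made at a nonpositive score. All final scores are then at most $1$, contradicting $\varepsilon m=2q^d$. Hence $\operatorname{rad}(S)\le\sqrt d/q$.

Let $p_*<m$ be the last time at which all available points have nonnegative score; time $0$ qualifies. A cell with no available point has score $(n-\alpha p_*)P_n(Q)\ge0$. Thus all scores are nonnegative at time $p_*$. After the next step, every choice is made at a negative score, so $D_Q(m)\le D_Q(p_*)+1$. Therefore
$$\sum_Q\big(n_Q(m)-mP_n(Q)\big)_+\le\varepsilon m+q^d=3q^d.$$
Inequality (5) completes the upper bound.

For the lower bound, take the lattice of spacing $1/m$ in $\mathcal X$. Repeat the origin until the other points have total mass at most $m^{-2}$. Suppose $\operatorname{rad}(S)\le r:=m^{-1/(d+1)}$. For large $m$, the balls of radius $2r$ around $S$ cover $\mathcal X$. Covering the half of $\mathcal X$ where the first coordinate is at least $1/2$ requires at least $c_dr^{-d}$ selected points with first coordinate at least $1/4$. Testing with the first coordinate gives
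$$W_1(\nu,P_n)\ge\frac{c_dr^{-d}}{4m}-m^{-2}\ge c_d'\,r.\qquad∎$$

## Appendix D. Limitation

The lower bounds are asymptotic, and their constants depend on the dimension. They concern pools that fill a cube, so they do not contradict the accuracies reported in [1] for high-dimensional features and small budgets. Phase separation is proved for swap-stable selections. For GKHR we prove only the Wasserstein bounds, whose powers of $\log m$ do not match.
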